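# An Approximate Max-Flow Min-Cut Theorem for Distributed Compressed Sensing in Undirected Networks with Packet Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that hold one snapshot of a $K$-sparse signal of length $N$ can lower their traffic to a sink (cost) by first communicating with each other (delay). We determine this tradeoff on every connected undirected network of known topology, up to a constant factor in cost and a polylogarithmic factor in delay. We assume fixed accuracy, and that packets to the sink are reserved in advance and erased independently. The answer is a cut condition: every set of readings must be able to route to the sink, in time, as many symbols as it would need measurements on its own. We treat sparsity in the sensor basis, with $K\ge\ln N$, and sparsity in an arbitrary dictionary of $N$ vectors unknown to the sensors. The condition is necessary even for nonlinear digital protocols. Up to the stated factors, it is attained by a clustering protocol whose measurement matrix has the restricted isometry property.

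## I. Introduction

Compressed sensing (CS) recovers a $K$-sparse signal stably from $O(K\log(eN/K))$ linear measurements. In a sensor network, each measurement combines readings held by different nodes, so it has to be computed by communication. More local communication allows more compression but takes more time. Lindberg, Graell i Amat, and Wymeersch [1] studied this cost-delay tradeoff for clustering and consensus on a line, with erasures on the links to the sink. They left general topologies for future work. Their analysis also raises the question of what the best possible protocol achieves.

Earlier schemes compute a dense random projection by gossip [2] or along a routing tree [3], with delays analyzed for random networks in [4]. Block diagonal matrices need less communication, but the guarantees in [5] depend on the coherence of the basis. Cut conditions are known to govern network coding of correlated sources over finite fields and long blocks [6]. That theory gives neither single-snapshot delay nor a well-conditioned real matrix. Accordingly, [7] assumes that a subsampled transform has the restricted isometry property (RIP), and [8] assesses the RIP of a real network code through numerically evaluated tail probabilities. Protocols that are nearly optimal on every topology exist for problems such as minimum spanning tree [9]. We know of no such result for stable sparse recovery.

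In this paper, we show that on undirected networks CS is essentially as easy as routing. The contributions are:

- A clustering protocol that meets any uplink budget satisfying a cut condition, up to a constant factor, with a polylogarithmic loss in delay (Theorem 1).
- A matching converse for all linear and all digital protocols with reserved uplinks (Theorem 2).
- The resulting tradeoff for every known topology and erasure probability, with a closed form on grids. With a single gateway, recovering a signal of unknown support and dictionary takes only polylogarithmically longer than routing the worst $K$ raw readings.

*Notation:* Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $a$ denotes an absolute constant, and $a_\delta$ a constant depending only on the accuracy $\delta$. Both may change between occurrences. We write $\tilde O(X)$ for a quantity bounded by $a_\delta X\ln^aN$.

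## II. System Model

### A. Sensor and Network Model

The network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, known when the protocol is designed. There are $N\ge3$ readings $z_k$. Reading $k$ is held by node $s_k$, and every node holds at least one reading. In one round, each edge carries one symbol in each direction. Computation is free, and the nodes and the sink share a random seed.

After $D$ rounds, node $v$ sends $L_v$ packets of one symbol each to the sink. The uplink is reserved in advance, so $L_v$ may depend on the seed but not on the readings. Packets are erased independently with probability $p\in[0,1)$, and the sink sees which ones arrive. The delay is $D$ and the cost is $C_{\rm tot}=\sum_v\mathbb E\{L_v\}$. Thus we count symbols, whereas [1] counts whole measurement vectors.

In a *linear* protocol, a symbol is a real linear combination of the values known to its sender. In a *digital* protocol, it is one bit, computed by an arbitrary function.

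### B. Signal Model

The readings are $\boldsymbol z=\boldsymbol x+\boldsymbol n$, where $\boldsymbol n$ is noise and $\boldsymbol x$ belongs to
$$\Sigma_K=\{\boldsymbol{\Psi\theta}:\boldsymbol\theta\text{ has at most }K\text{ nonzero entries}\},\qquad 1\le K\le N.$$
In the *sensor-basis model*, $\boldsymbol\Psi=\boldsymbol I_N$. In the *universal model*, $\boldsymbol\Psi\in\mathbb R^{N\times N}$ is arbitrary and known only to the sink. The Gaussian projections in [1] are universal in this sense.

### C. Goal

Fix $\delta\in(0,1/4]$. A linear protocol is *valid* if, for every allowed $\boldsymbol\Psi$, with probability at least $2/3$ the sink can linearly combine its packets into $\boldsymbol{Az}$, where
$$(1-\delta)\|\boldsymbol x\|\le\|\boldsymbol{Ax}\|\le(1+\delta)\|\boldsymbol x\|\quad\text{for all }\boldsymbol x\in\Sigma_{2K}.\tag{1}$$
A digital protocol is *valid* if, for every allowed $\boldsymbol\Psi$ and every $\boldsymbol z=\boldsymbol x\in\Sigma_K$ with $\|\boldsymbol x\|\le1$, the sink recovers $\boldsymbol x$ within distance $\delta$ with probability at least $2/3$. We seek the least cost $C^\star(D)$ of a valid protocol of either type with delay at most $D$.

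## III. Compressed Sensing and Flow Background

### A. Number of Measurements

Let $M=\lceil K\ln(eN/K)\rceil$, which is the order of the number of measurements in centralized CS [10]. To a set of $s$ readings we assign the demand
$$\varphi(s)=\begin{cases}s,&s\le K,\\ \lceil K\ln(es/K)\rceil,&s>K,\end{cases}\qquad\text{or}\qquad\varphi(s)=\min\{s,M\},$$
in the sensor-basis and universal models, respectively. Put $Q=K$ in the first model and $Q=M$ in the second. In both, $\varphi$ has increments $0$ or $1$, $\varphi(s)=s$ for $s\le Q$, and $\varphi(N)=M=O(Q\log N)$.

### B. The Cut Condition

Fix a time $T$ and real budgets $c_v\ge0$. The time-expanded network [11] has vertices $(v,t)$ for $0\le t\le T$ and three kinds of arcs:

- an arc of infinite capacity from $(v,t-1)$ to $(v,t)$;
- a unit arc from $(u,t-1)$ to $(v,t)$ whenever $u$ and $v$ are adjacent;
- an arc of capacity $c_v$ from $(v,T)$ to the sink.

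For a set $\mathcal S$ of readings, let $f_{T,\boldsymbol c}(\mathcal S)$ be the maximum flow from $\{(s_k,0):k\in\mathcal S\}$ to the sink. By the max-flow min-cut theorem,
$$f_{T,\boldsymbol c}(\mathcal S)=\min\Big\{\sum_{t=1}^Te_t+\sum_{v\in\mathcal U_T}c_v\Big\}.\tag{2}$$
The minimum is over chains $\mathcal U_0\subseteq\dots\subseteq\mathcal U_T\subseteq\mathcal V$ in which $\mathcal U_0$ contains the nodes holding $\mathcal S$, and $e_t$ counts the edges from $\mathcal U_{t-1}$ to $\mathcal V\setminus\mathcal U_t$. Repeating a flow $q$ times gives
$$f_{qT,q\boldsymbol c}(\mathcal S)\ge qf_{T,\boldsymbol c}(\mathcal S).\tag{3}$$
We say that $(T,\boldsymbol c)$ satisfies the *cut condition* if
$$f_{T,\boldsymbol c}(\mathcal S)\ge\varphi(|\mathcal S|)\quad\text{for every set }\mathcal S\text{ of readings}.\tag{4}$$

## IV. Distributed Linear Projections using Flow-Based Clustering

### A. Cluster Formation and Operation

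Condition (4) lets each set use the whole network by itself. A protocol must serve all sets at once, since it does not know where the signal is concentrated.

We bridge this gap by using collisions. Given a tentative partition, let every part follow its own routes to the sink. When two values compete for an arc, they are at the same node. Since edges are undirected, each can retrace the path of the other. Collisions therefore give congestion-free links between different parts, and we use these links to improve the partition. An entropy argument shows that collisions soon become rare, at which point the parts fit into the uplink together.

The final clusters need not be connected, and they may share edges. Each cluster $\mathcal C$ reduces its readings to $O(\varphi(|\mathcal C|))$ values by a circuit of polylogarithmic depth. These values are routed to the uplink nodes and protected by a short erasure code.

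Turning paths to a sink into paths between terminals is related to [12]. The entropy argument adapts the cut-matching game of [13]; see [14], [15] for variants with many parts and with small sets. The fast embeddings of optimal dimension in [16]–[18] take near-linear time only for output dimensions up to about the square root of the input dimension. We therefore construct the circuit we need, using their idea of repeated randomized transforms.

### B. Cost and Delay

**Theorem 1.** *Let $(T,\boldsymbol c)$ satisfy (4), with $T\ge1$. In the sensor-basis model, assume $K\ge\ln N$. Then there are a valid linear protocol and a valid digital protocol with*
$$D\le a_\delta T\ln^aN,\qquad L_v\le\frac{a_\delta\lceil c_v\rceil}{1-p},\qquad C_{\rm tot}\le\frac{a_\delta}{1-p}\sum_vc_v.$$
*Both succeed with probability at least $1-N^{-2}$. The matrix $\boldsymbol A$ is block diagonal, with at most $a_\delta\varphi(|\mathcal C|)$ rows for cluster $\mathcal C$. For any fixed $\boldsymbol n$, it also satisfies $\|\boldsymbol{An}\|\le(1+\delta)\|\boldsymbol n\|$ with that probability.*

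Appendix A contains the proof.

### C. Reconstruction Performance and Robustness

If $\boldsymbol\Psi$ is orthogonal and $\delta\le1/10$, then (1) gives an RIP constant below $\sqrt2-1$. Basis pursuit denoising with tolerance $\varepsilon\ge\|\boldsymbol{An}\|$ then has error at most $a\varepsilon$ [19]. For white Gaussian noise of variance $\sigma_n^2$, we can take $\varepsilon=O(\sigma_n\sqrt N)$. This is the erasure-free error level of [1], with no term that grows with $p$ or with the signal energy.

## V. A Lower Bound for All Protocols

The next theorem shows that consensus, network coding, and nonlinear digital processing cannot avoid the cut condition.

**Theorem 2.** *There is an absolute integer $a$ such that, in either signal model and for every $K$, the following holds. If a valid linear or digital protocol has delay $D$, then (4) holds with*
$$T=aD,\qquad c_v=a(1-p)\,\mathbb E\{L_v\}.$$

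Appendix B contains the proof.

In the universal model, the proof uses highly coherent dictionaries. If universality is required only over orthogonal bases, the sensor-basis converse still applies. By (3), it matches the universal protocol within a further factor $\lceil M/K\rceil=O(\log(eN/K))$. The converse does not cover protocols built for one known incoherent basis, such as the Fourier basis, where plain sampling can be cheaper.

## VI. Results and Discussion

In this section, we assume $K\ge\ln N$ in the sensor-basis model.

### A. Cost-Delay Tradeoff

Let $E(T)$ be the minimum of $\sum_vc_v$ subject to (4). By (2), this is a linear program. The two theorems give, for $T\ge1$,
$$C^\star(T)\ge\frac{E(aT)}{a(1-p)},\qquad C^\star(a_\delta T\ln^aN)\le\frac{a_\delta E(T)}{1-p}.\tag{5}$$

*Grids.* On a cubic grid of fixed dimension $d$ with one reading per node, Appendix C shows that
$$E(T)=\Theta\big(N\varphi(n)/n\big),\qquad n=\min\{N,T^d\}.\tag{6}$$
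On the line, the universal model thus has $E(T)=\Theta(NM/T)$ for $M\le T\le N$. In the plane, compression starts at delay $\tilde O(\sqrt M)$, and cost $O(M/(1-p))$ is reached at delay $\tilde O(\sqrt N)$. By comparison, passing $M$ partial sums over a tree edge takes $M$ rounds.

*A single gateway.* Suppose only node $v_0$ can reach the sink. Let $T_K\ge1$ be the time needed to route the worst set of $K$ readings to $v_0$. Theorem 2 and (7) below give $D\ge T_K/a$. Conversely, by (3), condition (4) holds with $T=\lceil M/K\rceil T_K$ and $c_{v_0}=2M$. Hence universal CS is possible with delay $\tilde O(T_K)$ and cost $O(M/(1-p))$.

*A shared channel.* As in [1], let the sensors broadcast in time slots with range $R$, now from arbitrary positions in the plane that form a connected network. A broadcast carries one symbol, and simultaneous transmitters must be more than $2R$ apart. Form a graph whose nodes are the occupied cells of a square grid of side $R/2$, adjacent when they contain sensors within range.

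One round of this graph simulates one slot, since a cell has at most one transmitter. Conversely, $O(1)$ slots simulate one round, by a periodic schedule of the cells. So (5) applies to the cell graph. The achievable delay gains an additive $O(\Delta)$ for collecting readings within cells, where $\Delta$ is the largest cell population.

### B. Robustness to Packet Erasures

Erasures enter (5) only through the factor $1/(1-p)$. The clusters and the delay do not depend on $p$. The greater sensitivity of clustering observed in [1] is therefore removed by local coding, at constant overhead beyond this factor.

## VII. Conclusion

One flow condition describes the cost-delay tradeoff of stable sparse recovery on every known undirected network with reserved uplinks. In both signal models, under the assumptions of Theorem 1, clustering attains it up to a constant in cost and a polylogarithmic factor in delay. We have not optimized the exponent of the logarithm, which is large. Finding the true gap in delay, and forming the clusters without knowing the topology, remain open.

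## Appendix A: Proof of Theorem 1

Put $\lambda=\lceil\ln N\rceil$, so that $Q\ge\lambda$. Until the last subsection we assume that the budgets are integers.

### 1) Collisions

Replace the arc from $(v,T)$ to the sink by $c_v$ unit arcs, called *ports*. A set of readings is *routable* if its members $k$ have paths from $(s_k,0)$ to the sink that share no unit arc. Let $r(\mathcal S)$ be the largest size of a routable subset of $\mathcal S$. This is the rank function of a matroid (a gammoid), so it is monotone and submodular. Since the increments of $\varphi$ are at most one, max-flow min-cut gives
$$r(\mathcal S)=\min_{\mathcal S'\subseteq\mathcal S}\big(|\mathcal S\setminus\mathcal S'|+f_{T,\boldsymbol c}(\mathcal S')\big)\ge\varphi(|\mathcal S|).\tag{7}$$

**Lemma 1.** *A union of disjoint routable sets can be split into one routable set and a collection of pairs. The two readings in each pair come from different sets, and all pairs can exchange one value simultaneously in $2T$ rounds.*

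*Proof.* Move one particle per reading along the paths of its own set. Before each step, including the step into a port, consider the particles about to enter the same unit arc. Remove them in pairs until at most one remains. Paired particles are at the same node and come from different sets.

No unit arc is traversed twice, so the survivors form a routable set. To exchange values, run the truncated paths forward, swap at the meeting points, and run the schedule backward. ∎

### 2) Grouping

Let disjoint nonempty sets of readings, called *atoms*, be given. An *$m$-transfer* moves values between readings, that is, between the nodes holding them. Each reading sends at most one value and receives at most one. Each atom sends at most $m$ and receives at most $m$.

A partition of the atoms into *groups* has *routing time* $\tau$ if every $m$-transfer in which each value has both endpoints in one group can be done in $\tau$ rounds. The routing time of the atoms is that of the partition into single atoms.

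If the limits $1$ and $m$ are raised to $q$ and $qm$, then $q^2\tau$ rounds suffice. To see this, number the values leaving each atom consecutively, reading by reading, and color them modulo $q$. Do the same at the destinations. Each pair of colors is an $m$-transfer.

For a family $\mathcal A$ of groups, let $r(\mathcal A)$ be the rank of the set of all its readings and $\nu(\mathcal A)$ its number of atoms. Put $\varphi(\mathcal A)=\sum_{g\in\mathcal A}\varphi(|g|)$, where $|g|$ counts readings.

**Lemma 2.** *Let $m=M$, or let $m=1$ and the atoms be single readings. Suppose the atoms have routing time $\tau$, and let $0<\eta<1$. There is a partition into groups with routing time $(T+\tau)(2\eta^{-1}\ln N)^{a}$ such that every family $\mathcal A$ of its groups satisfies*
$$\varphi(\mathcal A)\le2r(\mathcal A)+2\eta m\,\nu(\mathcal A).\tag{8}$$

*Proof.* The function $\rho=r+\eta m\nu$ is monotone and submodular on sets of atoms. We first show that any set $\mathcal Z$ of $n$ atoms has a partition $\mathcal P$ with the stated routing time and
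$$\varphi(\mathcal P)\le\rho(\mathcal Z).\tag{9}$$

*Construction.* Put $\xi=\eta/(8\log_2N)$. We build a multigraph on $\mathcal Z$ from edge sets $\mathcal F_1,\mathcal F_2,\dots$, each of maximum degree at most $m$.

Given $\mathcal F_1,\dots,\mathcal F_t$, start from the single part $\mathcal Z$. Split a part whenever it has a cut with fewer than $\xi mu$ edges, where $u$ is the number of atoms on the smaller side. An atom is on the smaller side at most $\log_2N$ times. So the resulting partition $\mathcal P$ has at most $\xi mn\log_2N$ edges between parts.

By (7), each part $g$ contains a routable set of $\varphi(|g|)$ readings. Apply Lemma 1 to these sets. If at most $\eta mn$ readings are paired, then (9) holds and we stop. Otherwise, let $\mathcal F_{t+1}$ consist of the pairs, viewed as edges between atoms. Its degree is at most $m$, because either atoms are single readings or $\varphi\le M=m$.

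*Termination.* Let $\boldsymbol P_i=\boldsymbol I-\boldsymbol L_i/(2m)$, where $\boldsymbol L_i$ is the Laplacian of $\mathcal F_i$. Row $u$ of $\boldsymbol P_t\cdots\boldsymbol P_1$ is the law $\pi_u$ of a random walk from $u$. Let $\ell_u$ be its mass outside the part containing $u$.

The matrices are doubly stochastic. If one walk starts at each atom, each edge is therefore crossed $1/m$ times in expectation. Hence $\sum_u\ell_u\le\xi n\log_2N=\eta n/8$.

An edge $uv\in\mathcal F_{t+1}$ joins different parts, so $\pi_u$ and $\pi_v$ have total variation distance at least $1-\ell_u-\ell_v$. With $H$ denoting entropy, Pinsker's inequality gives
$$2H\Big(\frac{\pi_u+\pi_v}2\Big)-H(\pi_u)-H(\pi_v)\ge d_{\rm TV}(\pi_u,\pi_v)^2\ge1-2\ell_u-2\ell_v.$$
After multiplication by $\boldsymbol P_{t+1}$, row $u$ is a mixture with weight $1/m$ on $(\pi_u+\pi_v)/2$ for each edge $uv$, and the remaining weight on $\pi_u$. By concavity, the sum of the row entropies grows by at least
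$$\frac{|\mathcal F_{t+1}|}m-2\sum_u\ell_u\ge\frac{\eta n}4.$$
This sum never exceeds $n\ln N$, so we stop with $t\le4\eta^{-1}\ln N$.

*Routing time.* If $t=0$, the groups are single atoms. Otherwise each group induces a multigraph of degree at most $tm$ and edge expansion at least $\xi m$. Let $\boldsymbol L$ be its Laplacian. By Cheeger's inequality [20], the lazy walk $\boldsymbol I-\boldsymbol L/(2tm)$ has spectral gap at least $\xi^2/(4t^2)$. After $h=O(t^2\xi^{-2}\log N)$ steps, every transition probability is at least half the uniform one.

As in [21], choose for each value a uniform intermediate atom in its group. Join both endpoints to this atom by $h$-step walks conditioned to end there. The law of each such walk is at most twice that of an unconditioned walk. Thus, in each half of the route, a given edge is crossed in a given step by at most two values in expectation. Different values are independent. By Chernoff's bound and a union bound, some choice of routes uses every edge at most $q=O(h\log(N/\eta))$ times in total.

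Execute the $2h$ steps in order. In each step, move the values inside their atoms to the readings at which their next edges start. Then run the exchange of each $\mathcal F_i$ at most $q$ times. Finish with a move inside the atoms. A reading meets at most $t$ edges, so it holds at most $2+tq$ values, and an atom holds at most $m$ times as many. This gives the claimed routing time.

*All subfamilies.* Let $\mathcal Z_1$ contain all atoms. Given $\mathcal Z_i$, take a partition $\mathcal P_i$ satisfying (9), and a subfamily $\mathcal Q_i\subseteq\mathcal P_i$ maximizing $\varphi-2\rho$. Keep the groups of $\mathcal P_i\setminus\mathcal Q_i$, and let $\mathcal Z_{i+1}$ be the set of atoms in $\mathcal Q_i$.

The maximum is nonnegative, so $\rho(\mathcal Z_{i+1})\le\varphi(\mathcal Q_i)/2\le\rho(\mathcal Z_i)/2$. A nonempty set has $\rho\ge\eta m$, so there are $O(\log(N/\eta))$ stages. We serve their transfers one after another.

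Finally, let $\mathcal A_i$ be the groups of $\mathcal A$ kept at stage $i$, and $\mathcal A_{>i}$ those kept later. The atoms of $\mathcal A_{>i}$ lie in $\mathcal Z_{i+1}$. Maximality and then submodularity give
$$\varphi(\mathcal A_i)\le2\big[\rho(\mathcal Z_{i+1}\cup\mathcal A_i)-\rho(\mathcal Z_{i+1})\big]\le2\big[\rho(\mathcal A_{>i}\cup\mathcal A_i)-\rho(\mathcal A_{>i})\big].$$
Summing over $i$ proves (8). ∎

### 3) Clusters

Each nested use of Lemma 2 multiplies the delay by a polylogarithmic factor. The next construction nests it only three times.

**Lemma 3.** *The readings can be partitioned into clusters so that $\varphi(\mathcal A)\le7r(\mathcal A)$ for every family $\mathcal A$ of clusters. A cluster is either small, with fewer than $Q$ readings, or large. A large cluster is a disjoint union of cores, each having between $Q$ and $2Q$ readings. Moreover:*

*(a) Any transfer inside the small clusters and cores, in which each reading sends and receives $\tilde O(1)$ values, takes $\tilde O(T)$ rounds.*

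*(b) Every large cluster is reduced to one core in $O(\log N)$ levels. A level consists of disjoint child-parent pairs of remaining cores from the same cluster, after which the children are removed. All pairs of a level can exchange $\tilde O(Q)$ values, spread evenly over their readings, in $\tilde O(T)$ rounds.*

*Proof.* First apply Lemma 2 to single readings, with $m=1$ and $\eta=1/4$. Groups with fewer than $Q$ readings become small clusters. For a family of these, $\varphi=\nu$, so (8) gives $\varphi\le4r$. Cut the other groups into cores. This proves (a).

Next, declare all cores live. Apply Lemma 2 with the live cores as atoms, $m=M$, and $\eta=Q/(4M)$. A core that forms a group by itself becomes a *root* and stops being live. By (8), any $n$ of these roots have rank at least $Qn/4$. In every other group, pair up the cores, leaving out at most one. These pairs form a level, and the children stop being live.

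Repeat this until no core is live. At least a third of the live cores leave each time, so there are $J=O(\log N)$ levels. The atoms are always original cores, so every level takes $\tilde O(T)$ rounds. Among any $n$ roots, at least $n/J$ come from one level. Their rank is therefore at least $Qn/(4J)$.

Finally, take as atoms the unions of each root with its descendants. They have routing time $\tilde O(T)$ for $m=M$, because $M=\tilde O(Q)$ values can be passed up the levels to the root and down again. Apply Lemma 2 with $\eta=Q/(8JM)$. The last term of (8) is now at most $r(\mathcal A)$, so $\varphi\le3r$. The resulting groups are the large clusters. Pairing their roots for $\lceil\log_2N\rceil$ further levels completes (b). Adding the bounds for small and large clusters gives the factor $7$. ∎

### 4) A shallow merging step

An orthogonal matrix has *depth* $h$ if it is a product of $h$ orthogonal matrices with at most two nonzero entries per row and column. Let $d$ be a power of two and put $\Lambda=\log_2(2d)$. The normalized $d\times d$ Hadamard matrix $\boldsymbol F$ has depth at most $\Lambda$. By Givens elimination, a block diagonal orthogonal matrix with blocks of size $b$ has depth at most $b^2$.

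Below, matrices named $\boldsymbol D$ are independent diagonal matrices of random signs. We write $\|\boldsymbol u\|_{[k]}$ for the norm of the $k$ entries of $\boldsymbol u$ that are largest in magnitude. We use two known facts.

First, the Rudelson–Vershynin inequality [22], [10, Ch. 12], applied to all rows of $\boldsymbol F$, gives
$$\mathbb E\max_{|\mathcal I|\le s}\|(\boldsymbol{FDF})_{\mathcal I\times\mathcal I}\|\le a\Lambda^2\sqrt{s/d}.\tag{10}$$

Second, let $\boldsymbol B$ be orthogonal with entries bounded by $\gamma/\sqrt d$. If $\|\boldsymbol u\|\le1$ and $\|\boldsymbol u\|_\infty\le j^{-1/2}$, then
$$\Pr\big\{\|\boldsymbol{BDu}\|_{[s]}>\gamma(3s/d)^{1/4}+t\big\}\le ae^{-jt^2/a}.\tag{11}$$
Indeed, $\|\cdot\|_{[s]}\le s^{1/4}\|\cdot\|_4$ and a fourth moment calculation bound the mean. The norm is a convex $j^{-1/2}$-Lipschitz function of the signs, so Talagrand's inequality [23] bounds the tail.

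**Lemma 4.** *Let $1\le k\le d$ and $\beta=(k/d)^{1/4}$. There is an orthogonal $\boldsymbol W\in\mathbb R^{d\times d}$ of depth at most $(2\Lambda/\beta)^a$ with $|\boldsymbol x^{\mathsf T}\boldsymbol{Wy}|\le a\beta$ for all $k$-sparse unit vectors $\boldsymbol x,\boldsymbol y$.*

*Proof.* Take $\boldsymbol W=\boldsymbol U^{\mathsf T}\boldsymbol{OU}$, where $\boldsymbol O$ has independent Haar orthogonal blocks of size $b$. The orthogonal matrix $\boldsymbol U$ and the size $b$ are chosen below.

A standard Gaussian block factors as $\boldsymbol G_i=\boldsymbol O_i(\boldsymbol G_i^{\mathsf T}\boldsymbol G_i)^{1/2}$. The second factor is independent of the first and has mean $\alpha\sqrt b\,\boldsymbol I$, with $\alpha\ge1/a$. By Jensen's inequality, as in [24], we may replace $\boldsymbol O_i$ by $a\boldsymbol G_i/\sqrt b$ when bounding the expected maximum.

For any vectors $\boldsymbol u,\boldsymbol v,\boldsymbol u',\boldsymbol v'$,
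$$\|\boldsymbol{uv}^{\mathsf T}-\boldsymbol u'\boldsymbol v'^{\mathsf T}\|_F^2\le\big\|\|\boldsymbol v\|\boldsymbol u-\|\boldsymbol v'\|\boldsymbol u'\big\|^2+\big\|\|\boldsymbol u\|\boldsymbol v-\|\boldsymbol u'\|\boldsymbol v'\big\|^2.$$
The difference of the two sides is $(w-w')^2+2ww'(1-\cos\theta_1)(1-\cos\theta_2)$. Here $w=\|\boldsymbol u\|\|\boldsymbol v\|$, $w'=\|\boldsymbol u'\|\|\boldsymbol v'\|$, and $\theta_1,\theta_2$ are the angles of the pairs $\boldsymbol u,\boldsymbol u'$ and $\boldsymbol v,\boldsymbol v'$. Apply this to each block of $\boldsymbol{Ux}$ and $\boldsymbol{Uy}$. The Sudakov–Fernique inequality [23] then gives
$$\mathbb E\max_{\boldsymbol x,\boldsymbol y}\boldsymbol x^{\mathsf T}\boldsymbol{Wy}\le\frac a{\sqrt b}\,\mathbb E\max_{\|\boldsymbol w\|=1}\big\|\boldsymbol U^{\mathsf T}(w_i\boldsymbol h_i)_{i\le d/b}\big\|_{[k]},\tag{12}$$
where the $\boldsymbol h_i\in\mathbb R^b$ are independent standard Gaussian vectors.

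If $d\le4\Lambda^8/\beta^6$, take $b=d$ and $\boldsymbol U=\boldsymbol I$. The fourth moment bound makes (12) at most $a\beta$.

Otherwise, put $j=\lfloor k/\Lambda^8\rfloor\ge1$, and let $b$ be the least power of two with $b\ge d/(\beta^2j)$. Then $\Lambda^8\le b\le4\Lambda^8/\beta^6<d$. By (10), with $s=2$ and $s=2j$, we can fix $\boldsymbol B=\boldsymbol{FD}_0\boldsymbol F$ whose entries are at most $a\Lambda^2/\sqrt d$ and whose $j\times j$ submatrices have norm at most $a\beta$. Set $\boldsymbol U^{\mathsf T}=\boldsymbol{FD}_2\boldsymbol{BD}_1$.

Split a fixed unit vector $\boldsymbol u$ into its $j$ largest entries and a remainder, whose entries are at most $j^{-1/2}$. The submatrix bound handles the first part and (11) handles the second. Thus $\|\boldsymbol{BD}_1\boldsymbol u\|_{[j]}\le a\beta+t$, except with probability $ae^{-jt^2/a}$. Now split $\boldsymbol{BD}_1\boldsymbol u$ in the same way, and apply (11) with $\boldsymbol F$ to its remainder. We obtain
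$$\Pr\{\|\boldsymbol U^{\mathsf T}\boldsymbol u\|_{[k]}>a\beta+2t\}\le ae^{-jt^2/a}.$$

Given the $\boldsymbol h_i$, the vectors $(w_i\boldsymbol h_i)_i$ lie in a subspace of dimension $d/b$. Its unit sphere has a $1/2$-net of size at most $5^{d/b}$. So the expected maximum of $\|\boldsymbol U^{\mathsf T}\cdot\|_{[k]}$ on that sphere is at most $a(\beta+\sqrt{d/(bj)})\le2a\beta$. Also, $\mathbb E\max_i\|\boldsymbol h_i\|\le a\sqrt b$, since $b\ge\Lambda$. Hence (12) is $O(\beta)$, and some realization works. ∎

**Lemma 5.** *Let $1\le\mu\le d$ and $\epsilon=(\mu/d)^{1/12}$. Take $\boldsymbol W$ from Lemma 4 with $k=\lceil\epsilon^4d\rceil$. For fixed $\boldsymbol x,\boldsymbol y\in\mathbb R^d$, the merged vector $\boldsymbol{Dx}+\boldsymbol{WD}'\boldsymbol y$ has squared norm within a factor $1\pm a\epsilon$ of $\|\boldsymbol x\|^2+\|\boldsymbol y\|^2$, except with probability $4e^{-\sqrt{\mu d}/2}$.*

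*Proof.* Following [25], write $\boldsymbol x=\boldsymbol x'+\boldsymbol x''$ and $\boldsymbol y=\boldsymbol y'+\boldsymbol y''$, where a single prime marks the $k$ largest entries. The cross term is twice
$$\langle\boldsymbol{Dx}',\boldsymbol{WD}'\boldsymbol y'\rangle+\langle\boldsymbol{Dx}'',\boldsymbol{WD}'\boldsymbol y\rangle+\langle\boldsymbol{Dx}',\boldsymbol{WD}'\boldsymbol y''\rangle.$$
The first term has magnitude at most $a\epsilon\|\boldsymbol x\|\|\boldsymbol y\|$. Conditioned on $\boldsymbol D'$ and on $\boldsymbol D$, respectively, the other two are sums of random signs with variance at most $\|\boldsymbol x\|^2\|\boldsymbol y\|^2/k$. By Hoeffding's inequality, each exceeds $\epsilon\|\boldsymbol x\|\|\boldsymbol y\|$ in magnitude with probability at most $2e^{-k\epsilon^2/2}$. Finally, $k\epsilon^2\ge\sqrt{\mu d}$. ∎

### 5) Computing and delivering the measurements

Small clusters output their readings unchanged. For a large cluster $\mathcal C$, write $\varphi=\varphi(|\mathcal C|)\ge\ln N$, and put $\mu=a_0\varphi$ with $a_0$ a large absolute constant. Let $d_0$ and $d_1$ be the least powers of two that are at least $\mu(a_0/\delta)^{12}$ and $\mu(a_0\lambda/\delta)^{12}$, respectively.

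Each core pads its readings with zeros to length $d_1=\tilde O(Q)$. At every level of Lemma 3, each child sends its vector to its parent, which merges the two by Lemma 5. The last core then repeatedly merges the two halves of its vector until the length is $d_0$. All signs are fresh. Every merge has depth $\tilde O(1)$, so Lemma 3 gives total time $\tilde O(T)$.

Fix an input. The $O(\log N)$ levels each contribute distortion $O(\delta/(a_0\lambda))$. The halvings contribute a geometric series with sum $O(\delta/a_0)$. There are $O(N)$ merges, each failing with probability at most $4e^{-2\mu}$. For large $a_0$, the squared norm is therefore preserved within a factor $1\pm\delta/2$, except with probability $e^{-\mu}$. This already proves the claim about $\boldsymbol n$.

In both models, the restriction of $\Sigma_{2K}$ to $\mathcal C$ lies in at most $e^{2\varphi}$ subspaces of dimension at most $2\varphi$. On each, a $1/4$-net of size at most $9^{2\varphi}$ controls a quadratic form within a factor two. As in [26], a union bound shows that all squared norms in these subspaces are preserved within $1\pm\delta$, except with probability $N^{-4}$. Summing over clusters proves (1).

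To deliver the outputs, multiply the capacities of the time-expanded network by $7$. Give cluster $\mathcal C$ a supply of $\varphi(|\mathcal C|)$, which may enter through each of its readings with capacity $7$. A cut leaving the family $\mathcal A$ on the source side has value at least
$$\sum_{\mathcal C\notin\mathcal A}\varphi(|\mathcal C|)+7r(\mathcal A).$$
By Lemma 3, this is at least the total supply, so an integral flow carries all of it.

Assign at most $a_\delta$ outputs to each path of this flow. Move them to the start of their paths, using the levels in reverse and Lemma 3(a), and then along the paths. After $\tilde O(T)$ rounds, $\boldsymbol{Az}$ is stored at the ports, with at most $a_\delta$ entries per port.

### 6) Real budgets and erasures

*Rounding.* Truncating the budgets at $M$ preserves (4), so assume $c_v\le M$. A ball of radius $\lambda$ holds at least $\lambda$ readings. Applying (2) to concentric balls shows that every ball of radius $T+\lambda$ has budget at least $\lambda$.

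Choose a maximal set of centers at pairwise distance more than $2(T+\lambda)$, and grow a breadth-first forest from them. Each tree has depth at most $2(T+\lambda)$ and budget at least $\lambda$.

In each tree, lay out half-open intervals of lengths $c_v$ in depth-first order, starting at $0$. Give $v$ one port for each integer in its interval. Then $v$ has at most $\lceil c_v\rceil$ ports, and the total budget at most doubles. Redirect the flow using the budget in $[i,i+1)$ to port $i$, along the tree. A subtree occupies an interval, so at most one unit crosses each edge in each direction. The ports thus satisfy (4) with time $T+4(T+\lambda)$, and we apply the preceding construction to them.

*Linear protocol.* Divide the ports of each tree into consecutive batches of between $\lambda$ and $2\lambda$ ports. There are at most $N^2$ batches, and at most two have ports on both sides of any tree edge. In $\tilde O(T)$ rounds, every node with a port therefore learns all entries of that port's batch, which number at most $a_\delta\lambda$.

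For each port, the node sends $\lceil A/(1-p)\rceil$ independent Gaussian combinations of these entries, where $A$ is a large constant depending on $\delta$. By Chernoff's bound, at least $A\lambda/2$ packets of a batch arrive, except with probability $e^{-A\lambda/8}$. They almost surely determine the batch. The bounds on $L_v$, on $C_{\rm tot}$, and on the failure probability follow.

*Digital protocol.* The computation has $\tilde O(1)$ arithmetic layers, each combining at most two values with coefficients in $[-1,1]$. Words of $\tilde O(1)$ bits therefore compute a vector $\boldsymbol y$ within $\delta$ of $\boldsymbol{Ax}$, still with delay $\tilde O(T)$. On the event (1), $\|\boldsymbol y\|\le2$.

In each batch, quantize the norm within $\delta/N$ and the direction by a $\delta$-net. This takes at most $a_\delta\lambda$ bits per batch and gives $\|\hat{\boldsymbol y}-\boldsymbol y\|\le\delta\|\boldsymbol y\|+\delta$. Send random parities of these bits in place of the Gaussian combinations. An excess of $10\lambda$ received parities determines the bits, except with probability $2^{-10\lambda}$.

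The sink chooses $\hat{\boldsymbol x}\in\Sigma_K$ minimizing $\|\boldsymbol A\hat{\boldsymbol x}-\hat{\boldsymbol y}\|$. By (1), $\|\hat{\boldsymbol x}-\boldsymbol x\|\le8\delta/(1-\delta)$. Running the construction with $\delta/11$ in place of $\delta$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Fix a set $\mathcal S$ of $s\ge1$ readings. We first find an allowed $\boldsymbol\Psi$ and a set $\mathcal X\subset\Sigma_K$ of unit vectors supported on $\mathcal S$, at pairwise distance at least $1/\sqrt2$, with $\ln|\mathcal X|\ge\varphi(s)/a$.

By the Gilbert–Varshamov bound, for every alphabet size $q\ge2$ and length $\ell\ge1$, there is a code with distance at least $\ell/4$ and at least $q^{\ell/6}$ words.

In the sensor-basis model, take $\ell=\min\{s,K\}$ disjoint blocks of $\lfloor s/\ell\rfloor$ readings of $\mathcal S$. A letter selects a position and a sign in its block, so $q=2\lfloor s/\ell\rfloor$.

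In the universal model, put $b=1+\lfloor\log_2(N/K)\rfloor$ and $\ell=\min\{s,Kb\}\ge\varphi(s)/2$. Split $\ell$ readings of $\mathcal S$ into at most $K$ blocks of size at most $b$. Include in $\boldsymbol\Psi$ all sign patterns on each block, up to a global sign. This needs at most $K2^{b-1}\le N$ columns. Every sign vector on the $\ell$ readings then lies in $\Sigma_K$, and we take $q=2$.

In both cases, the codewords scaled by $\ell^{-1/2}$ form the required set $\mathcal X$.

Now take any chain in (2), with $T=D$ and $c_v=(1-p)\mathbb E\{L_v\}$. Let $Y$ list the symbols sent from $\mathcal U_{t-1}$ to $\mathcal V\setminus\mathcal U_t$ in each round $t$, together with the unerased packets from $\mathcal U_D$. Its expected length $\mathbb E|Y|$ is the value of the chain.

Fix the seed and the erasure pattern, and let the input be supported on $\mathcal S$. By induction on $t$, the list $Y$ determines the state after round $t$ of every node outside $\mathcal U_t$. Hence it determines everything the sink receives.

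For a linear protocol, this dependence is linear, so $\boldsymbol A$ has rank at most $|Y|$ on these inputs. When (1) holds, $\boldsymbol A$ maps $\mathcal X$ to points in a ball of radius $5/4$ that are more than $1/2$ apart. Comparing volumes gives $|\mathcal X|\le6^{|Y|}$. Thus $\mathbb E|Y|\ge\frac23\log_6|\mathcal X|$.

For a digital protocol, draw the input uniformly from $\mathcal X$. Since $2\delta<1/\sqrt2$, the sink identifies it with probability at least $2/3$. By Fano's inequality, $\mathbb E|Y|$ is at least the binary relative entropy, in bits, between $2/3$ and $1/|\mathcal X|$. This is at least $(\ln|\mathcal X|)/a$, because $|\mathcal X|\ge2$.

In both cases $f_{D,\boldsymbol c}(\mathcal S)\ge\varphi(s)/a$, and (3) finishes the proof. ∎

## Appendix C: Proof of (6)

Constants here may depend on the dimension $d$.

*Lower bound.* If the grid has side at least $3T$, it contains $\Omega(N/T^d)$ disjoint cubes of side $3T$. In each, apply (2) to the neighborhoods of the central cube of side $T$. This shows that each cube needs budget $\varphi(T^d)$. If the side is smaller, then $n=\Theta(N)$, and the total budget is at least $\varphi(N)$.

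*Upper bound.* Set $c_v=A\varphi(n)/n$ with $A$ large. Suppose a chain for a set of $s$ readings has value less than $\varphi(s)\le s$. We claim that $|\mathcal U_T|=\Omega(n)$.

This is clear if $|\mathcal U_T|>N/2$. Otherwise, the isoperimetric inequality for the grid [27] gives a constant $h\in(0,1]$ with
$$|\mathcal U_t|\ge|\mathcal U_{t-1}|+h|\mathcal U_{t-1}|^{1-1/d}-e_t.$$
Since $\sum_te_t<s$, at most $2s^{1/d}/h$ rounds have $e_t>hs^{1-1/d}/2$. In every other round, $|\mathcal U_t|^{1/d}$ grows by at least a constant. As $|\mathcal U_T|\ge s$, it follows that $T=O(|\mathcal U_T|^{1/d})$, which proves the claim.

The budget of $\mathcal U_T$ is therefore $\Omega(A\varphi(n)\max\{1,s/n\})$. Since $\varphi(s)\le2\varphi(n)\max\{1,s/n\}$, this exceeds $\varphi(s)$ for large $A$, a contradiction. ∎
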